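\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathbf d}
\newcommand{\Y}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Sharp Degree Conditions for the Asymptotic Normality of Moran's $I$ and Assortativity in Large Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how much degree heterogeneity the normal approximations to Moran's $I$ and Newman's assortativity can tolerate, under the null hypothesis of i.i.d.\ Gaussian node attributes. For each statistic we give an explicit condition on the degrees that is necessary and sufficient for asymptotic normality on a network drawn uniformly with those degrees. For Moran's $I$ the limiting density is assumed to be less than one. For assortativity we exclude networks in which almost all edges lie in an almost complete subnetwork. No bound is placed on the largest degree. For power-law degrees with exponent $\tau>2$, Moran's $I$ is asymptotically normal, while assortativity is so exactly when $\tau>7/3$. In typical dense networks, the only heterogeneous degree distributions that Moran's $I$ tolerates form a special family with two values. When the degrees are spread uniformly between $0$ and the number of nodes, both statistics have explicit non-Gaussian limits on every network. That of Moran's $I$ is the convolution square root of a logistic law.
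\end{abstract}

\section{Introduction}

When do the degrees of a network justify a normal approximation for a test of network dependence? Two standard test statistics are Moran's $I$ \cite{moran} and assortativity \cite{newman}. The classical limit theorems for the first of them \cite{cliff,sen} concern networks with bounded degrees.

Ait Braham, Rivest and Duchesne \cite{ard} study both statistics for a Gaussian attribute and derive normal limits from an eigenvalue condition. They verify this condition in two situations. Their Corollary~1 covers all sparse networks whose degrees have a bounded coefficient of variation and a maximum that is negligible against the square root of the number of edges. Their Corollary~2 covers uniformly drawn dense regular networks. They ask for analogous results for the $\beta$-model. They also simulate networks drawn uniformly with heterogeneous degrees, and report that Moran's $I$ can behave well on dense networks where assortativity does not.

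On a fixed network, the role of the eigenvalues is well understood \cite{dejong,bdm}. Bhattacharya, Das, Mukherjee and Mukherjee \cite{bdmm} describe all limits of the uncentered quadratic form of an adjacency matrix. Their criteria involve the spectrum or the number of four-cycles, and they do not account for the centering that separates Moran's $I$ from assortativity.

Uniform networks with given degrees have mostly been studied under restrictions on the degrees. Chatterjee, Diaconis and Sly \cite{cds} and Barvinok and Hartigan \cite{bh} treat dense sequences that stay away from the Erd\H{o}s--Gallai boundary. For such sequences our dense criteria could also be derived from the graph limit in \cite{cds}. Mehrdad \cite{mehrdad} studies graph limits at lower densities. Gao and Ohapkin \cite{gao} estimate edge probabilities when the nodes of highest degree carry a negligible share of the edges. A model for results without such restrictions is the giant component criterion of \cite{joos}.

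This work finds the exact extent to which the two corollaries of \cite{ard} can be improved. Theorems~\ref{thm:r} and~\ref{thm:I} give necessary and sufficient conditions on the degrees for a typical network. They cover sparse networks, dense networks and networks with hubs of any size, apart from the almost complete configurations excluded in Section~\ref{sec:stat}. Theorem~\ref{thm:lower} is a lower bound on the approximation error when the conditions fail. Corollary~\ref{cor:best} gives the weakest hypothesis under which the conclusion of Corollary~1 of \cite{ard} holds. Theorem~\ref{thm:half} shows that neither statistic is asymptotically normal in the dense heterogeneous design simulated there.

The proofs use two known operations that preserve degrees. Switches \cite{mckay} give the necessity of the conditions. The trades used in sampling algorithms \cite{verhelst,carstens} give their sufficiency in the cases where randomness matters.

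\section{The two statistics on networks with given degrees}\label{sec:stat}

\subsection{Notation}

For each $n$ in an infinite set, let $\dd=(d_1,\dots,d_n)^\top$ be the degree sequence of a simple network with $m$ edges, where $m\to\infty$. A \emph{realization} is the adjacency matrix $A=(a_{ij})$ of a simple network with these degrees. The dependence on $n$ is usually not shown. We write:
\begin{itemize}
\item $\bar d$, $s_d^2$, $CV_d=s_d/\bar d$ and $d_{\max}$ for the mean, variance, coefficient of variation and maximum of the degrees;
\item $\theta=\sum_i d_i^2/(2m)=\bar d(1+CV_d^2)$ for the degree-weighted mean of the degrees;
\item $G=\sum_i d_i|d_i-\theta|/(2m)$ for their degree-weighted mean absolute deviation;
\item $\rho(\mathbf x,\mathbf y)$ for the largest product $st$ such that at least $s$ entries of $\mathbf x$ are $\ge t$ and at least $t$ entries of $\mathbf y$ are $\ge s$;
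\item $\one$ for the vector of ones, $\one_S$ for the indicator of a set $S$, $\one_j=\one_{\{j\}}$ and $e(S,T)=\one_S^\top A\one_T$;
\item $P_S=\operatorname{diag}(\one_S)$, $M_S=P_S-\one_S\one_S^\top/|S|$ and $M=\mathbf I-\one\one^\top/n$;
\item $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.
\end{itemize}
The entries of the attribute vector $\Y$ are i.i.d.\ normal and independent of the network. By invariance we take them to be $N(0,1)$.

\subsection{Assortativity coefficient $r_n$}

With $\bar Y_d=\sum_i d_iY_i/(2m)$, the assortativity is
\[
r_n=\frac{\Y^\top B_r\Y}{2mR_r},\qquad B_r=A-\frac{\dd\dd^\top}{2m},\qquad R_r=\frac1{2m}\sum_i d_i(Y_i-\bar Y_d)^2 .
\]
Here $\tr B_r=-\theta$. Our assumption for this statistic is
\begin{equation}\label{eq:Ar}
\liminf_{n\to\infty}\ m^{-3/2}\sum_i d_i\,\bigl|d_i-\sqrt{2m}\bigr|>0 .
\end{equation}
It fails only if, along a subsequence, some $(1+o(1))\sqrt{2m}$ nodes span all but $o(m)$ edges. An exclusion of this kind is needed, since $r_n$ is constant on a complete network with isolated nodes added.

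\subsection{Moran's coefficient $I_n$}

With $\bar Y$ the sample mean, Moran's coefficient is
\[
I_n=\frac{\Y^\top B_I\Y}{2mR_I},\qquad B_I=MAM,\qquad R_I=\frac1n\sum_i(Y_i-\bar Y)^2 .
\]
Here $\tr B_I=-\bar d$, and $v:=\|B_I\|_F^2=n\bar d-\bar d^{\,2}-2s_d^2$ depends only on the degrees. Our assumption for this statistic is
\begin{equation}\label{eq:AI}
\bar d/n\longrightarrow\alpha\in[0,1).
\end{equation}
When the density tends to one, $I_n$ is an affine function of Moran's coefficient of the complementary network, whose density tends to zero.

\subsection{Typical and worst-case networks}

In statements about either statistic, $(B,V)$ stands for $(B_r,m)$ or $(B_I,v)$. In both cases $B\one=0$, and $A-B$ depends only on the degrees. As in \cite{ard}, the standardized statistics $r_n^*$ and $I_n^*$ are obtained by subtracting $\tr B/(2m)$ and dividing by $\sqrt2\|B\|_F/(2m)$.

Let $\Delta(A)$ be the Kolmogorov distance between $N(0,1)$ and the law of the standardized statistic on the fixed network $A$. The statistic is \emph{always normal} if the maximum of $\Delta(A)$ over all realizations tends to $0$. It is \emph{typically normal} if $\Delta(A)\to0$ in probability for a uniformly drawn realization. Corollary~1 of \cite{ard} is a result of the first kind, and Corollary~2 is one of the second.

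\section{Some test cases}\label{sec:ex}

The following degree sequences illustrate the different regimes.

\subsection{Union of stars}
Take the degrees of $k$ disjoint stars with $n/k$ nodes each, where $k\to\infty$ and $k=o(\sqrt n)$. For large $n$,
\[
m=n-k,\qquad \theta=\frac n{2k},\qquad G=\theta-1,\qquad \rho(\dd,\dd)=\max\Bigl(\frac nk-1,\ k^2\Bigr).
\]

\subsection{Hub networks}
Let $k$ and $n$ be multiples of $12$, with $k\to\infty$ and $k=o(n)$, and give $k$ nodes the degree $(n-k)/3$. In the \emph{even} hub sequence all other nodes have degree $k/3$. In the \emph{uneven} hub sequence half of them have degree $k/6$ and half have degree $k/2$. Both sequences have bipartite realizations.

\subsection{Split network}
Join a complete network on $n/2$ nodes to $n/2$ further nodes by a regular bipartite network of degree $n/4$. The degrees are $3n/4-1$ and $n/4$, so that $\bar d/n\to1/2$ and $CV_d\to1/2$.

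\section{Exact conditions for the asymptotic normality of $r_n$ and $I_n$}

We first reduce the problem to an eigenvalue condition. For the numerators this is classical, and its sufficiency for the ratios is the subject of Theorem~2 of \cite{ard}. All results of this section are proved in Section~\ref{sec:proofs}.

\begin{lemma}[Spectral criterion]\label{lem:spec}
Assume \eqref{eq:Ar} for $r_n$ and \eqref{eq:AI} for $I_n$. For any sequence of realizations, $\Delta(A)\to0$ if and only if $\|B\|=o(\sqrt V)$. In that case $V\to\infty$.
\end{lemma}

\begin{theorem}[Assortativity]\label{thm:r}
Assume \eqref{eq:Ar}. Then $r_n$ is typically normal if and only if $G=o(\sqrt m)$. It is always normal if and only if $\theta=o(\sqrt m)$.
\end{theorem}

The next result requires neither \eqref{eq:Ar} nor \eqref{eq:AI}. It replaces the three hypotheses of Corollary~1 of \cite{ard} by a single one that cannot be weakened.

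\begin{corollary}\label{cor:best}
For any sequence of networks with $m\to\infty$, the variables $\sqrt{n\bar d/2}\;r_n$ and $\sqrt{n\bar d/2}\;I_n$ both converge in law to $N(0,1)$ if and only if
\[
(1+CV_d^2)^2\,\bar d/n\longrightarrow0 .
\]
\end{corollary}

The answer for Moran's $I$ is richer, because its centering can cancel the effect of nodes whose degree is of order $n$. Let $H=\{i:d_i>n/2\}$, let $h=|H|$, and let $\tilde d$ be an integer median of the degrees. Put
\[
u_i=\min(d_i,n-d_i),\qquad \kappa=\frac1n\sum_i u_i^2,\qquad w=\frac1n\sum_i\min\Bigl(1,\frac{n|d_i-\tilde d|}{v}\Bigr).
\]
Let $\mathbf u_H=(u_i)_{i\in H}$. Let $\mathbf b^+$ and $\mathbf b^-$ have entries $b_j^+=(d_j-\tilde d)_+$ and $b_j^-=(\tilde d-d_j)_+$ for $j\notin H$. Define
\[
\Gamma=h^2+\max_i u_i+\rho(\mathbf b^+,\mathbf b^+)+\rho(\mathbf u_H,\mathbf b^-)+\kappa w .
\]
The first two terms detect a large block of hubs and a single dominant node. The next two detect a dense block of edges and a dense block of missing edges. The last detects hubs attached to a population of unequal degrees. Finally, let $\Lambda$ be the empirical variance of the $n$ numbers $|d_i-\bar d/2-n/4|$.

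\begin{theorem}[Moran's $I$]\label{thm:I}
Assume \eqref{eq:AI}.
\begin{itemize}
\item[(i)] If $d_{\max}=o(n)$, then $I_n$ is typically normal if and only if it is always normal, and this holds if and only if $\rho(\dd,\dd)=o(m)$.
\item[(ii)] If $\alpha=0$, with no condition on $d_{\max}$, then $I_n$ is typically normal if and only if $\Gamma=o(v)$.
\item[(iii)] If $0<\alpha<1$, then $I_n$ is typically normal if and only if $\Lambda=o(n^2)$. No such degree sequence makes it always normal.
\end{itemize}
\end{theorem}

In case (i), drawing the network at random gains nothing over the worst case. In case (iii), every limit of the empirical law of the $d_i/n$ must be concentrated on one point, or on two points with sum $\alpha+1/2$.

When these conditions fail, the approximation error is bounded below on most networks.

\begin{theorem}[Lower bound]\label{thm:lower}
In the setting of Theorem~\ref{thm:r} or of one of the parts of Theorem~\ref{thm:I}, suppose that the corresponding ratio $G/\sqrt m$, $\rho(\dd,\dd)/m$, $\Gamma/v$ or $\Lambda/n^2$ is bounded away from $0$. Then there is a $c>0$ such that, for all large $n$, a uniform realization satisfies
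\begin{equation}\label{eq:lower}
\Pp\{\Delta(A)<c\}\le\exp(-c\sqrt V).
\end{equation}
\end{theorem}

For uniformly spread degrees the limits can be computed.

\begin{theorem}[Uniform degrees]\label{thm:half}
Suppose that the empirical law of the $d_i/n$ tends to the uniform law on $[0,1]$. Define
\[
\psi(t)=\Bigl(\frac t{\sinh t}\Bigr)^{1/2},\qquad
\chi(t)=\psi(t)\,e^{\mathrm it/6}\Bigl\{1+\mathrm i\Bigl(\coth t-\frac1t\Bigr)\Bigr\}^{-1/2}.
\]
For every sequence of realizations, the characteristic functions of $I_n^*$ and $r_n^*$ converge to $\psi(\sqrt6\,t)$ and $\chi(3t/\sqrt2)$ respectively.
\end{theorem}

The function $t/\sinh t$, familiar from L\'evy's area formula \cite{levy}, is the characteristic function of a logistic law. The sum of two independent copies of the limit of $I_n^*$ is therefore logistic. Expanding at $t=0$ shows that this limit has kurtosis $27/5$, and that the limit of $r_n^*$ has skewness $-7\sqrt2/10$.

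\section{Some applications}

\subsection{The sequences of Section \ref{sec:ex}}

For the union of stars, $I_n$ is always normal and $r_n$ is not typically normal. Sparsity alone thus does not give the two statistics the same limit.

Both hub sequences have $H=\emptyset$ and $v\asymp\kappa\asymp kn$. In the even one, $\rho(\mathbf b^+,\mathbf b^+)\le k^2$ and $w\le k/n$. Hence $I_n$ is typically normal, although $k$ nodes carry half of the total degree. In the uneven one $w$ is bounded away from $0$, and normality is lost.

The split sequence has $\Lambda=O(1)$ and $G\asymp n$. It is a dense heterogeneous sequence for which $I_n$ is typically normal and $r_n$ is not. The phenomenon described in \cite{ard} therefore does occur in the limit, and Theorem~\ref{thm:I}(iii) shows how special it is.

\subsection{Power-law networks}

Let $d_i\asymp(n/i)^\gamma$ uniformly in $i$, where $\gamma=1/(\tau-1)$ and $\tau>2$. Then $m\asymp n$. Corollary~1 of \cite{ard} requires $\tau>3$.

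If $\rho(\dd,\dd)=st$ with $s\le t$, then $s^2\le2m$ and $t=O((n/s)^\gamma)$. Hence $\rho(\dd,\dd)=O(n^{(1+\gamma)/2})=o(m)$, and $I_n$ is always normal for every $\tau>2$.

Nodes of bounded degree carry a positive share of the total degree. So \eqref{eq:Ar} holds, and $G=o(\sqrt m)$ is equivalent to $\theta=o(\sqrt m)$. The sum $\sum d_i^2$ has order $n^{2\gamma}$ for $\gamma>1/2$ and is $O(n\log n)$ otherwise. Thus $r_n$ is always normal for $\tau>7/3$ and is not typically normal for $2<\tau\le7/3$.

\subsection{The $\beta$-model}

In this model the edges are independent, with probabilities $\sigma(\beta_i+\beta_j)$, where $\sigma(x)=e^x/(1+e^x)$. Given its degrees, the network is uniform \cite{cds}, so the theorems apply conditionally. In the dense case the answer to the question in \cite{ard} is as follows.

\begin{corollary}\label{cor:beta}
Suppose that the empirical law of the $\beta_i$ tends to the law of a real random variable $\beta$. Then $\Delta(A)\to0$ in probability for $r_n$ if and only if $\beta$ is almost surely constant. The same holds for $I_n$ if and only if $|\beta|$ is almost surely constant.
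\end{corollary}

\begin{proof}
The function $D(b)=\E\sigma(b+\beta)$ is strictly increasing with values in $(0,1)$. By Hoeffding's inequality, the empirical law of the $d_i/n$ tends almost surely to that of $D(\beta)$. Thus $\alpha=\E D(\beta)\in(0,1)$. Condition \eqref{eq:Ar} holds because $D(\beta)$ cannot equal $\sqrt\alpha$ almost surely. Theorem~\ref{thm:r} gives the first claim.

By Theorem~\ref{thm:I}(iii), it remains to consider a $\beta$ with two values $b,b'$, taken with probabilities $\pi,1-\pi$. Then
\[
D(b)+D(b')-\alpha-\tfrac12=\pi(1-\pi)\{\sigma(2b)+\sigma(2b')-1\}+\{1-2\pi(1-\pi)\}\{\sigma(b+b')-\tfrac12\}.
\]
Both terms have the sign of $b+b'$, so the sum vanishes exactly when $b'=-b$.
\end{proof}

\subsection{The simulated dense heterogeneous networks of \cite{ard}}

In this design, degrees are drawn uniformly between $5$ and $n-5$ and checked to be graphical. We model this by independent draws conditioned on being graphical, and show that the conditioning does not change their limiting distribution.

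Fix $\eta\in(0,1/2)$. All draws lie in $[\eta n,(1-\eta)n]$ with probability $(1-2\eta+o(1))^n$. Given this event, their sum is even with probability tending to $1/2$, and the Erd\H{o}s--Gallai inequalities of index at most $\eta n$ hold trivially. The normalized degrees approach the row integrals of the kernel $\eta+(1-2\eta)1\{x+y>1\}$. This kernel is at most $1-\eta$, so the remaining inequalities hold with margin at least $\eta^3n^2-o_P(n^2)$. As $\eta$ is arbitrary, the draws are graphical with probability $e^{-o(n)}$.

A fixed deviation of the empirical law from uniformity has exponentially small probability, by the Dvoretzky--Kiefer--Wolfowitz inequality. So the conditioned degrees remain asymptotically uniform, and Theorem~\ref{thm:half} applies. The good behavior of Moran's $I$ observed in \cite{ard} for $n\le100$ therefore does not persist. The normalized largest eigenvalue for $I_n$ is reported there as $0.300$ at $n=100$. By Section~\ref{sec:half} its limit is $\sqrt3/\pi\approx0.551$.

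\section{The proofs of Lemma \ref{lem:spec}, Theorems \ref{thm:r}--\ref{thm:half} and Corollary \ref{cor:best}}\label{sec:proofs}

We pass to subsequences freely, since a sequence tends to $0$ if each of its subsequences has a further subsequence that does.

\subsection{The size of $\|B\|_F$}\label{sec:size}

\emph{Assortativity.} Under \eqref{eq:Ar}, $\|B_r\|_F^2/m$ is bounded away from $0$. Indeed, suppose that $\|B_r\|_F=o(\sqrt m)$. Comparing the Frobenius norms of $A$ and $\dd\dd^\top/(2m)$ gives $\theta\sim\sqrt{2m}$. For fixed $\eta>0$, let $U=\{i:d_i>(1+\eta)\sqrt{2m}\}$. On $U\times U$ the entries of $-B_r$ exceed a positive constant times $d_id_j/(2m)$, so $\sum_Ud_i^2=o(m^{3/2})$. As $\eta$ is arbitrary, $\sum_i d_i(d_i-\sqrt{2m})_+=o(m^{3/2})$. Together with $\theta\sim\sqrt{2m}$, this contradicts \eqref{eq:Ar}.

\medskip
\emph{Moran's $I$ with $0<\alpha<1$.} We have
\begin{equation}\label{eq:F}
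(A-B_I)_{ij}=f_i+f_j,\qquad f_i=\frac{d_i}n-\frac{\bar d}{2n}.
\end{equation}
Along a subsequence the empirical law of the $f_i$ tends to a law $\nu$ with mean $\alpha/2$. If $v=o(n^2)$, then $x+y\in\{0,1\}$ for all $x,y$ in the support of $\nu$. Two distinct points would give three distinct sums. So $\nu$ is a point mass at $0$ or $1/2$, contrary to $0<\alpha<1$. Hence $v\asymp n^2$.

\medskip
\emph{Moran's $I$ with $\alpha=0$.} Here $h\le2\bar d=o(n)$ and $v\le2m=o(n^2)$. Let $L$ be the complement of $H$, and put
\[
C=A-\one_H\one^\top-\one\one_H^\top,\qquad\text{so that}\quad B_I=MCM .
\]
Let $X^+$ be the adjacency matrix of the edges within $L$, and $X^-$ that of the non-edges between $H$ and $L$. Then $C=X^+-X^-+P_HCP_H$, and the entries on $H\times H$ are $-1$ or $-2$.

Let $\ell_i=\sum_j|C_{ij}|\le n/2+2h$ and $\ell=\sum_i\ell_i\le2m+2hn=o(n^2)$. Choose $\eta\to0$ with $\ell=o(\eta^2n^2)$, and let $U=\{i:\ell_i>\eta n\}$. Then $|U|^2\le\ell^2/(\eta n)^2=o(\ell)$. By symmetry of $C$, $\sum_U\ell_i\le\ell/2+|U|^2$. Therefore $\sum_i\ell_i^2\le(1/4+o(1))n\ell$. Since $v\ge\|C\|_F^2-(2/n)\sum_i\ell_i^2$ and $\ell\le\|C\|_F^2$, every realization satisfies, for large $n$,
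\begin{equation}\label{eq:C}
\sum_i\ell_i\le\|C\|_F^2\le3v .
\end{equation}
In particular $h^2\le3v$ and $\bar d\le2h+3v/n=O(\sqrt v)$. If $H=\emptyset$, then $v\asymp m$.

\subsection{Proof of Lemma \ref{lem:spec}}

Let $W=(\Y^\top B\Y-\tr B)/(\sqrt2\|B\|_F)$. If $\|B\|=o(\|B\|_F)$, Lindeberg's theorem gives $W\to N(0,1)$. Conversely, each moment of $W$ is bounded uniformly in $B$. Convergence to $N(0,1)$ therefore forces the fourth cumulant $12\tr B^4/\|B\|_F^4$ to vanish.

The standardized statistic is $W+o_P(1)$ whenever its denominator $R_r$ or $R_I$ tends to $1$ in probability and $\tr B=O(\|B\|_F)$. By Section~\ref{sec:size}, this covers $I_n$. It also covers $r_n$ when $\theta=O(\sqrt m)$. In that case $\|B_r\|_F^2\asymp m$, and $R_r\to1$ because $\sum_i(d_i/2m)^2=\theta/(2m)\to0$.

Suppose that $\theta/\sqrt m\to\infty$. Then $\|B_r\|\sim\|B_r\|_F\sim\theta$, so the spectral condition fails. The form $R_r$ is nonnegative, with mean $1-\sum_i(d_i/2m)^2\ge1/2$. Hence $\E e^{-tR_r}\le(1+t)^{-1/2}$ for $t>0$, and $1/R_r=O_P(1)$. Since $\Y^\top B_r\Y\le\Y^\top A\Y=O_P(\sqrt m)$, we get $r_n^*\le1/\sqrt2+o_P(1)$. Normality fails too.

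Finally, the numbers $(\one_i-\one_k)^\top B_I(\one_j-\one_l)$ are integers, and they are not all zero. So $\|B_I\|\ge1/2$, which proves the last claim. \qed

\subsection{Rectangles, trades and switches}

Say that a $0$--$1$ matrix has an \emph{$(s,t)$-rectangle} if $s$ of its rows have sum at least $t$ and $t$ of its columns have sum at least $s$. This is a property of the row and column sums only.

\begin{lemma}\label{lem:rect}
A $0$--$1$ matrix $X$ with row sums $\mathbf p$ and column sums $\mathbf q$ satisfies $\|X\|^4\le4\|X\|_F^2\,\rho(\mathbf p,\mathbf q)$.
\end{lemma}

\begin{proof}
Order the rows and columns by decreasing sums. Then $\|X\|^4\le\tr(XX^\top)^2$ is at most four times the number of choices $i'\le i$, $j'\le j$ with $X_{ij}X_{i'j}X_{ij'}X_{i'j'}=1$. Given an entry $X_{ij}=1$, there are at most $s=\min(i,q_j)$ choices of $i'$ and at most $t=\min(j,p_i)$ choices of $j'$. As $p_s\ge p_i\ge t$ and $q_t\ge q_j\ge s$, we have $st\le\rho(\mathbf p,\mathbf q)$.
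\end{proof}

\begin{lemma}\label{lem:trade}
Let $A$ be a uniform realization.
\begin{itemize}
\item[(a)] Fix $j\ne l$. For $i\notin\{j,l\}$, let $z_i\in[-1,1]$ depend only on the edges that avoid $j$ and $l$. Then
\[
\sum_{i\notin\{j,l\}}z_i(a_{ij}-a_{il})=(d_j-d_l)\bar z+Z,\qquad \E Z^2\le2\E\|A(\one_j-\one_l)\|^2,
\]
where $\bar z$ is $0$ or an average of some of the $z_i$.
\item[(b)] Let $T$ be a set of $t$ nodes whose degrees differ by at most $\omega$. Let $\ell_j=\|A\one_j-\one_J\|^2$ for a fixed set $J$. Suppose that $t(1+\omega)=o(V)$ and that, uniformly over realizations, $\sum_T\ell_j=O(V)$ and $\max_T\ell_j=o(V)$. Then $\|AM_T\|=o_P(\sqrt V)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $U$ be the set of nodes outside $\{j,l\}$ adjacent to exactly one of $j$ and $l$. Condition on $U$ and on all entries of $A$ other than those between $U$ and $\{j,l\}$. The signs $a_{ij}-a_{il}$, $i\in U$, are then uniform among the sign vectors with sum $d_j-d_l$. By the formulas for sampling without replacement, the sum in (a) has conditional mean $(d_j-d_l)\bar z$, with $\bar z$ the average over $U$, and conditional variance at most $2|U|$.

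(b) Put $g_{jl}=A(\one_j-\one_l)$. The triangle inequality for Hamming distance gives $\|g_{jl}\|^2\le\ell_j+\ell_l$. Since $M_T=(2t)^{-1}\sum_{j,l\in T}(\one_j-\one_l)(\one_j-\one_l)^\top$,
\[
\|AM_T\|^4\le\tr(AM_TA)^2=\frac1{4t^2}\sum_{j,l,j',l'\in T}(g_{jl}^\top g_{j'l'})^2 .
\]
By the Cauchy--Schwarz inequality, the terms in which $\{j,l\}$ meets $\{j',l'\}$ contribute $O(V\max_T\ell_j)=o(V^2)$. For the others, apply (a) with $z_i=a_{ij'}-a_{il'}$. The coordinates $j$ and $l$ change the inner product by at most $2$, so its second moment is $O(\omega^2+1+\E\ell_j+\E\ell_l)$. These terms contribute $O(t^2\omega^2+t^2+tV)=o(V^2)$ in expectation.
\end{proof}

A \emph{switch} is a quadruple $(i,j,k,l)$ of distinct nodes with $a_{ij}=a_{kl}=1$ and $a_{jk}=a_{li}=0$. Performing it replaces the edges $ij,kl$ by $jk,li$. This preserves the degrees and changes $B$ by a matrix of norm $2$. It is undone by the \emph{reverse} switch $(i,l,k,j)$. Let $N(S_1,S_2,S_3,S_4)$ be the number of switches in $S_1\times S_2\times S_3\times S_4$.

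Call a sequence of positive laws $Q$ on the realizations \emph{flat} if
\begin{itemize}
\item $Q(A')/Q(A)\to1$ uniformly over pairs $A,A'$ that differ by a switch, and
\item $Q\{\|B\|\le\eta_n\sqrt V\}\to1$ for some $\eta_n\to0$.
\end{itemize}
The realizations in the last event are called \emph{good}.

\begin{lemma}\label{lem:flat}
If the statistic is typically normal, the uniform laws are flat. If no $c>0$ satisfies \eqref{eq:lower} for all large $n$, then flat laws exist along a subsequence.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:spec}. For the second, there are a subsequence and $c_n\to0$ with $\Pp(\Delta<c_n)>e^{-c_n\sqrt V}$. By Lemma~\ref{lem:spec}, $V\to\infty$ and
\[
\Pp(\|B\|\le\epsilon\sqrt V)\ge e^{-\epsilon\sqrt V}
\]
for some $\epsilon=\epsilon_n\to0$, which we may take to be at least $V^{-1/2}$. Let $Q(A)$ be proportional to $\exp(-\epsilon^{1/2}\|B\|)$. The first requirement holds, and
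\[
Q\{\|B\|>\epsilon^{1/4}\sqrt V\}\le\exp\{-(\epsilon^{3/4}-\epsilon^{3/2}-\epsilon)\sqrt V\}\to0 .\qedhere
\]
\end{proof}

We shall show that the existence of flat laws forces the relevant ratio in Theorem~\ref{thm:lower} to tend to $0$. By Lemma~\ref{lem:flat}, this proves Theorem~\ref{thm:lower} and the necessity of all the conditions for typical normality.

The argument has the same form each time. Suppose that $Z_1$ counts a family of switches, that $Z_2$ counts their reverses, and that both are $O(V^2)$ on all realizations. Pairing each switch with its reverse gives $\E_QZ_1=(1+o(1))\E_QZ_2$ for flat $Q$. Hence
\begin{equation}\label{eq:balance}
\E_Q(Z_1-Z_2)=o(V^2).
\end{equation}
In particular, neither count can exceed the other by a fixed multiple of $V^2$ on all good realizations.

We also use a counting formula that is standard for quasi-random graphs \cite{cgw}. Suppose that $U=S_1\cup\dots\cup S_4$ has $O(\sqrt V)$ nodes, that a symmetric matrix $F$ has bounded entries on $U\times U$, and that $\|P_U(A-F)P_U\|=o(\sqrt V)$. Then
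\begin{equation}\label{eq:count}
N(S_1,S_2,S_3,S_4)=\sum_{S_1\times S_2\times S_3\times S_4}F_{ij}(1-F_{jk})F_{kl}(1-F_{li})+o(V^2).
\end{equation}
To see this, note that only $O(V^{3/2})$ quadruples have a repeated node. Replace $A$ by $F$ in one factor at a time, using $|\tr(X_0X_1X_2X_3)|\le\|X_0\|\,\|X_1\|_F\|X_2\|_F\|X_3\|_F$.

\begin{lemma}\label{lem:worst}
Let $S_1,\dots,S_4$ be disjoint sets of size $\asymp\sqrt V$. Suppose that $F=A-B$ is bounded on their union, and tends uniformly to some $p\in(0,1)$ on $(S_1\cup S_3)\times(S_2\cup S_4)$. Then the statistic is not always normal.
\end{lemma}

\begin{proof}
A realization that minimizes $e(S_1,S_2)$ has $N(S_1,S_2,S_3,S_4)=0$. By \eqref{eq:count}, it cannot satisfy $\|B\|=o(\sqrt V)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:r} and Corollary \ref{cor:best}}

\emph{The case $\theta=o(\sqrt m)$.} If $\rho(\dd,\dd)=st$ with $s\le t$, then $\rho(\dd,\dd)^{3/2}\le st^2\le2m\theta$. Lemma~\ref{lem:rect} gives $\|A\|=o(\sqrt m)$. Moreover,
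\[
\|A-B_r\|_F=\theta,\qquad \|A-B_I\|_F\le2\|\dd\|/\sqrt n\le2\theta .
\]
So both statistics have $\|B\|=o(\sqrt m)$, $\|B\|_F^2\sim2m$ and $\tr B=o(\sqrt m)$, and their denominators tend to $1$. Thus $r_n$ is always normal, and $\sqrt m\,r_n$ and $\sqrt m\,I_n$ tend to $N(0,1)$.

The condition in Corollary~\ref{cor:best} reads $\theta^2/(2m)\to0$, so it is sufficient. For its necessity, suppose that $\theta/\sqrt m\to c\in(0,\infty]$ along a subsequence. If $c<\infty$, then $R_r\to1$, and $\Y^\top B_r\Y/(2\sqrt m)$ has bounded variance and mean tending to $-c/2$. It cannot converge to $N(0,1)$. If $c=\infty$, write $\Y^\top B_r\Y=O_P(\sqrt m)-\theta Z^2$ with $Z$ standard normal. Since $\E R_r\le1$, we get $\sqrt m\,r_n\to-\infty$ in probability. This proves the corollary.

\medskip
\emph{Sufficiency of $G=o(\sqrt m)$.} By the first case, we may assume that $\theta/\sqrt{2m}\to\phi\in(0,\infty]$. Let $S=\{i:|d_i-\theta|\le\eta\sqrt m\}$, where $\eta\to0$ and $G=o(\eta\sqrt m)$. By Markov's inequality, $\sum_{i\notin S}d_i=o(m)$. Therefore $|S|\sim2m/\theta$ and $e(S,S)\sim2m$, so that $e(S,S)/|S|^2\to\phi^2$. It follows that $\phi\le1$, and \eqref{eq:Ar} gives $\phi<1$.

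Next, $\sum_{i\notin S}d_i^2/(2m)\le G+o(\theta)=o(\sqrt m)$. Hence
\[
\|\dd\dd^\top/(2m)-\phi^2\one_S\one_S^\top\|=o(\sqrt m).
\]
Also $\|A-P_SAP_S\|_F=o(\sqrt m)$, and Lemma~\ref{lem:trade}(b) with $J=\emptyset$ gives $\|AM_S\|=o_P(\sqrt m)$. So $\|A-\phi^2\one_S\one_S^\top\|=o_P(\sqrt m)$, and $r_n$ is typically normal.

In this case, Lemma~\ref{lem:worst} applied to four nearly equal parts of $S$ shows that $r_n$ is not always normal. The second assertion of the theorem thus follows from the first.

\medskip
\emph{Necessity.} Suppose that flat laws exist and that $G\ge\epsilon\sqrt m$. On a good realization,
\[
G/2\le\theta\le\|A\|+\|B_r\|=O(\sqrt m).
\]
Let $S=\{i:d_i>\theta\}$, let $T$ be its complement, and put $\pi=\sum_Sd_i/(2m)$. Then $|S|=O(\sqrt m)$, $\|\dd\|=O(m^{3/4})$ and $\|B_r\one_S\|=o(m^{3/4})$. Since $B_r\one=0$,
\begin{equation}\label{eq:A1}
A\one_S=\pi\dd+B_r\one_S,\qquad A\one_T=(1-\pi)\dd-B_r\one_S .
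\end{equation}

Expand the products that define $Z_1=N(S,S,T,T)$ and $Z_2=N(S,T,T,S)$. The terms of degree four cancel, and repeated nodes contribute $O(\sum d_i^2)=o(m^2)$. We obtain
\begin{align*}
Z_1-Z_2={}&e(S,S)e(T,T)-e(S,T)^2+\one_T^\top AP_SAP_SA\one_T\\
&+\one_S^\top AP_TAP_TA\one_S-2\,\one_S^\top AP_SAP_TA\one_T+o(m^2).
\end{align*}
By \eqref{eq:A1}, the first two terms add up to $2m\,\one_S^\top B_r\one_S=o(m^2)$. Since $\|A\|\le\sqrt{2m}$, the other three add up to $g^\top Ag+o(m^2)$, where $g=(1-\pi)P_S\dd-\pi P_T\dd$. Now $g^\top B_rg=o(m^2)$ and $g^\top\dd=\sum_Sd_i(d_i-\theta)=mG$. Hence
\[
Z_1-Z_2=mG^2/2+o(m^2)
\]
on good realizations. Both counts are at most $4m^2$, so this contradicts \eqref{eq:balance}. \qed

\subsection{Proof of Theorem \ref{thm:I}(iii)}

Let $\nu$ be a limit of the empirical law of the $f_i$ in \eqref{eq:F}. Since $|d_i-\bar d/2-n/4|=n|f_i-1/4|$, the condition $\Lambda=o(n^2)$ says that any two distinct points of the support of $\nu$ have sum $1/2$. For disjoint sets $S,T$, let $Z_1=N(S,S,T,T)$ and $Z_2=N(S,T,T,S)$. Define
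\[
\Psi(p,q,z)=pq(1-z)^2-z^2(1-p)(1-q).
\]

\emph{Necessity.} Let $x\ne y$ lie in the support, with $x+y\ne1/2$. Then
\[
\Psi(2x,2y,x+y)=(2x+2y-1)(x-y)^2\ne0 .
\]
Let $S$ and $T$ consist of the nodes whose $f_i$ lie in small fixed neighborhoods of $x$ and $y$. Both have size $\asymp n$. By \eqref{eq:count} and continuity, $Z_1-Z_2$ has order $n^4$ and a fixed sign on good realizations. By \eqref{eq:balance}, no flat laws exist.

\medskip
\emph{Sufficiency.} Suppose first that $\nu$ is a point mass. There is a set $S$ of $n-o(n)$ nodes on which $f_i\to\alpha/2$ uniformly. Lemma~\ref{lem:trade}(b) gives $\|AM_S\|=o_P(n)$, and $\|A-P_SAP_S\|_F=o(n)$. So $A$ is within $o_P(n)$ of a multiple of $\one\one^\top$, and $\|B_I\|=o_P(n)$.

Now let $\nu$ put positive masses $\pi$ and $1-\pi$ on $x\ne y$, with $x+y=1/2$. Choose $S$ and $T$, covering all but $o(n)$ nodes, on which $f_i$ tends uniformly to $x$ and $y$. By Lemma~\ref{lem:trade}(b), $A$ is within $o_P(n)$ in operator norm of the block matrix with the random densities
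\[
p=\frac{e(S,S)}{|S|^2},\qquad q=\frac{e(T,T)}{|T|^2},\qquad z=\frac{e(S,T)}{|S||T|}.
\]
Put $\delta=1/2-z$. Since $A$ and $A-B_I$ have the same row sums,
\begin{equation}\label{eq:pq}
p=2x+\frac{1-\pi}\pi\,\delta+o(1),\qquad q=2y+\frac\pi{1-\pi}\,\delta+o(1).
\end{equation}
In particular $\delta(p+q-1)\ge2\delta^2-o(1)$. We have the identities
\[
\Psi(p,q,z)=z^2(p+q-1)+2\delta pq=(1-z)^2(p+q-1)+2\delta(1-p)(1-q).
\]
As $\max(z,1-z)\ge1/2$, they give $\delta\,\Psi(p,q,z)\ge\delta^2/2-o(1)$.

A switch changes $\delta$ by $O(n^{-2})$. Pairing switches with their reverses under the uniform law therefore gives $\E\{\delta(Z_1-Z_2)\}=O(n^2)$. By \eqref{eq:count},
\[
Z_1-Z_2=|S|^2|T|^2\,\Psi(p,q,z)+o_P(n^4),
\]
and the remainder is always $O(n^4)$. Hence $\E\delta^2\to0$. Now \eqref{eq:F} and \eqref{eq:pq} give $\|B_I\|=o_P(n)$.

\medskip
\emph{The worst case.} If $I_n$ were always normal, $\nu$ would have one of the two forms above. For a point mass, apply Lemma~\ref{lem:worst} to four nearly equal parts of $S$. For two points, apply it to halves $S_1,S_3$ of $S$ and halves $S_2,S_4$ of $T$. Either case gives a contradiction. \qed

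\subsection{Proof of Theorem \ref{thm:I}(i) and (ii): sufficiency}

In case (i), $v\asymp m$ and $\|B_I\|^4\le\|A\|^4\le8m\rho(\dd,\dd)$ by Lemma~\ref{lem:rect}. So $\rho(\dd,\dd)=o(m)$ makes $I_n$ always normal.

For case (ii) we use the notation of Section~\ref{sec:size}. We first record three facts that hold whenever $\alpha=0$. For $j\in L$, let $d_j^\pm$ be the degree of $j$ in $X^\pm$. Then $d_j^+-d_j^-=d_j-h$ and $d_j^++d_j^-=\ell_j=\|A\one_j-\one_H\|^2$.

\begin{itemize}
\item[(F1)] At least $n/3$ nodes of $L$ have degree $\ge\tilde d$, and at least $n/3$ have degree $\le\tilde d$. As $\sum_L|d_j-h|\le3v$ by \eqref{eq:C}, we get $|\tilde d-h|\le9v/n$.
\item[(F2)] We have $u_i\le\ell_i+h$, so $u_i\le2\ell_i$ whenever $u_i>2h$. Thus, for $0<\eta\le1$,
\[
\frac1n\sum_{u_i\le\eta n}u_i^2\le4h^2+6\eta v .
\]
In particular $\kappa=O(v)$. If $h^2=o(v)$ and $\kappa\ge\epsilon v$ for a fixed $\epsilon\in(0,1)$, this bound and \eqref{eq:C} show that $\{i:u_i>\epsilon n/12\}$ is nonempty and has size $\asymp v/n$.
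\item[(F3)] In $X^+$, and in the $H\times L$ block of $X^-$, row $i$ has sum at most $u_i$. An $(s,t)$-rectangle in either matrix therefore has $t\le\max u_i$ and $st^2\le n\kappa$.
\end{itemize}

Assume now that $\Gamma=o(v)$ and that $A$ is uniform.

\medskip
\emph{Step 1: the degrees in $X^\pm$.} Let $j,l\in L$ with $d_j\ge\tilde d\ge d_l$. Lemma~\ref{lem:trade}(a), with $z_i=-1$ on $H$ and $0$ elsewhere, gives $\E(d_j^--d_l^-)_+^2\le2\E(\ell_j+\ell_l)$. Average over the at least $n/3$ possible nodes $l$. Jensen's inequality and \eqref{eq:C} give
\[
\E(d_j^--9v/n)_+^2\le2\E\ell_j+18v/n .
\]
If $d_j\le\tilde d$, the same bound holds for $d_j^+$: use the nodes $l\in L$ with $d_l\ge\tilde d$, and take $z_i=1$ on $L$ and $0$ on $H$.

Hence $\zeta_j=\{\min(d_j^+,d_j^-)-9v/n\}_+$ satisfies $\E\sum_L\zeta_j^2=O(v)$. By (F1),
\begin{equation}\label{eq:zeta}
d_j^\pm\le b_j^\pm+18v/n+\zeta_j .
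\end{equation}

\emph{Step 2: no large rectangle with sides $o(n)$.} Fix $\epsilon>0$ and a positive sequence $\eta\to0$. We claim that, with probability tending to one, neither matrix in (F3) has an $(s,t)$-rectangle with $st\ge\epsilon v$ and $s\le t\le\eta n$.

Such a rectangle has $s\ge s_0:=\epsilon v/\min(\max u_i,\eta n)$. Here $s_0\to\infty$ and $v/n=o(s_0)$. With probability tending to one, $\sum\zeta_j^2\le v\sqrt{s_0}$. On this event, uniformly in $s$ and $t$, only $o(t)$ nodes have $\zeta_j>s/4$ and only $o(s)$ nodes have $\zeta_j>t/4$. By \eqref{eq:zeta}, a rectangle in $X^+$ would give $\rho(\mathbf b^+,\mathbf b^+)\ge st/4$. A rectangle in the block of $X^-$ would give $\rho(\mathbf u_H,\mathbf b^-)\ge st/4$. Both contradict $\Gamma=o(v)$.

\medskip
\emph{Step 3: the norm of $B_I$.} For any set $U$,
\[
\|P_UCP_U\|\le2h+\|P_UX^+P_U\|+\|P_UX^-P_U\| .
\]
Suppose that one of the last two norms is at least $\epsilon\sqrt v$. Lemma~\ref{lem:rect} then gives a rectangle, in one of the matrices in (F3), with $st\ge\epsilon^4v/12$ and $s\le t\le|U|$. We may take $s\le t$ by symmetry for $X^+$, and because $s\le h=o(\sqrt v)$ for $X^-$. By Step~2 and (F3),
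\begin{equation}\label{eq:UU}
\|P_UCP_U\|=o_P(\sqrt v)\qquad\text{if }|U|=o(n)\text{ or }\kappa=o(v).
\end{equation}
If $\kappa=o(v)$, take $U$ to be the set of all nodes, and the proof is complete.

Otherwise we may assume that $\kappa/v$ is bounded away from $0$. Then $w\to0$, and (F2) gives $n=O(\max u_i)=o(v)$. Since $w\to0$, there is a set $T\subset L$ of $n-o(n)$ nodes whose degrees differ by $o(v/n)$. On $T$ we have $\ell_j\le u_j+h=o(v)$. Lemma~\ref{lem:trade}(b) with $J=H$ gives $\|CM_T\|=\|AM_T\|=o_P(\sqrt v)$.

Let $U$ be the complement of $T$. Since $\|M-M_T-P_U\|\to0$ and $\|C\|\le\sqrt{3v}$, \eqref{eq:UU} yields
\[
\|B_I\|\le2\|CM_T\|+\|P_UCP_U\|+o(\sqrt v)=o_P(\sqrt v).
\]
Thus $I_n$ is typically normal. \qed

\subsection{Proof of Theorem \ref{thm:I}(i) and (ii): necessity}

Suppose that $\alpha=0$ and that flat laws exist, so that $v\to\infty$. We have $\|(\mathbf I-M)P_S\|=\sqrt{|S|/n}$ and $\|C\|\le\sqrt{3v}$. Good realizations therefore satisfy
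\begin{equation}\label{eq:small}
\|MCP_S\|=o(\sqrt v)\quad\text{and}\quad\|P_SCP_S\|=o(\sqrt v)\qquad\text{whenever }|S|=o(n).
\end{equation}

\emph{Step 1: the first two terms of $\Gamma$.} As $\|P_HCP_H\|\ge h$, we get $h^2=o(v)$. Next, $MC\one_i=MA\one_i-M\one_H$ and $\|MA\one_i\|^2=d_i(n-d_i)/n\ge u_i/2$. Taking $S=\{i\}$ in \eqref{eq:small} gives $\max u_i=o(v)$.

\medskip
\emph{Step 2: rectangles forced by the degrees.} Let $X=X^+$ and $S,T\subset L$, or let $X=X^-$, $S\subset H$ and $T\subset L$. Write $s=|S|$ and $t=|T|$. We claim that the following cannot hold for a fixed $\epsilon>0$:
\begin{quote}
$s\le t=o(n)$ and $st\ge\epsilon v$, and in every realization the degrees in $X$ are at least $t/2$ on $S$ and at least $s/2$ on $T$.
\end{quote}
Suppose that it does. Then $st\le6v$, $t\to\infty$ and $v/n=o(s)$. On a good realization,
\[
\|X\one_S\|\le\|C\one_S\|\le\|MC\one_S\|+3v/\sqrt n=o(\sqrt{vs}),
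\]
and likewise $\|X\one_T\|=o(\sqrt{vt})$. Consequently $\one_S^\top X\one_T=o(v)$ and $\one_S^\top(X^2+X^3)\one_T=o(v^2)$.

Let $Z_1$ count the switches $(i,j,k,l)$ of the network $X$ with $i\in S$ and $l\in T$. Performing one of them performs a switch of $A$, because its four pairs all lie within $L$ or all lie between $H$ and $L$. To bound $Z_1$ from below, choose $i\ne l$ with $X_{il}=0$, then a neighbor $j$ of $i$ and a neighbor $k$ of $l$ in $X$. Discard the choices with $j=k$ or $X_{jk}=1$. This gives
\[
Z_1\ge(st-s-\one_S^\top X\one_T)\frac{st}4-\one_S^\top(X^2+X^3)\one_T\ge\Bigl(\frac{\epsilon^2}4-o(1)\Bigr)v^2 .
\]
A reverse switch uses an edge of $X$ between $S$ and $T$ and one other edge of $X$. So $Z_2\le3v\,\one_S^\top X\one_T=o(v^2)$. Both counts are always at most $9v^2$. This contradicts \eqref{eq:balance} and proves the claim.

In case (i) we have $X^+=A$, and any rectangle has sides at most $d_{\max}=o(n)$. The claim gives $\rho(\dd,\dd)=o(m)$, which completes that case.

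\medskip
\emph{Step 3: the term $\kappa w$.} Suppose that $\kappa w\ge\epsilon v$ with $0<\epsilon<1$. By (F2), $w$ is bounded away from $0$, and $S=\{i:u_i>\epsilon n/12\}$ has size $\asymp v/n=o(n)$. A positive proportion of the nodes have degree at distance at least a constant times $v/n$ from $\tilde d$, on one side of it. At least half of all nodes have degree equal to $\tilde d$ or on the other side. So there are $c>0$ and sets $T,T'\subset L\setminus S$ of size at least $cn$ with
\[
d_j-d_l\ge cv/n\qquad(j\in T,\ l\in T').
\]

Let $N_{jl}$ be the number of nodes outside $\{j,l\}$ that are adjacent to $j$ and not to $l$. Let $n_{jl}$ be the number of these that lie in $S$. Then $N_{jl}-N_{lj}=d_j-d_l$. For a constant $K$, let $\mathcal P$ be the set of $(j,l)\in T\times T'$ with $N_{jl}\le Kv/n$. Since $N_{jl}\le\ell_j+\ell_l$, at most $6n^2/K$ pairs are left out. Put
\[
Z_1=\sum_{\mathcal P}n_{jl}N_{lj},\qquad Z_2=\sum_{\mathcal P}n_{lj}N_{jl}.
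\]
The sum $Z_1$ counts the switches $(i,j,k,l)$ with $i\in S$ and $(j,l)\in\mathcal P$. Such a switch leaves $N_{jl}$ unchanged, so $Z_2$ counts their reverses. Both sums are $O(v^2)$, and
\begin{equation}\label{eq:hub}
Z_2-Z_1=\sum_{\mathcal P}n_{lj}(d_j-d_l)-\sum_{\mathcal P}(n_{jl}-n_{lj})N_{lj}.
\end{equation}

Consider a good realization. We have $n_{jl}-n_{lj}=g_j-g_l$, where $g=MC\one_S$ has norm $o(v/\sqrt n)$ by \eqref{eq:small}. The second sum in \eqref{eq:hub} is therefore at most $(Kv/n)\,2n^{3/2}\|g\|=o(v^2)$ in absolute value.

For the first sum, note that
\[
(CM\one_T)_i=(A\one_T)_i-|T|d_i/n+O(h),\qquad \|P_SCM\one_T\|^2=o(vn)=o(|S|n^2).
\]
So $(A\one_T)_i=|T|d_i/n+o(n)$ for all but $o(|S|)$ nodes $i\in S$. The same holds for $T'$. On $S$ the ratio $d_i/n$ is bounded away from $0$ and $1$. Hence
\[
\sum_{T\times T'}n_{lj}=\sum_{i\in S}(A\one_{T'})_i\,\{|T|-(A\one_T)_i\}\ge c'|S|n^2
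\]
for some $c'>0$ that does not depend on $K$. Choose $K=12/c'$. The first sum in \eqref{eq:hub} is then at least $cc'|S|nv/2\asymp v^2$, which contradicts \eqref{eq:balance}. Thus $\kappa w=o(v)$.

\medskip
\emph{Step 4: the two terms in $\rho$.} Suppose that $\rho(\mathbf b^+,\mathbf b^+)$ or $\rho(\mathbf u_H,\mathbf b^-)$ equals $st\ge\epsilon v$, with $0<\epsilon<1$. Let $S$ and $T$ be corresponding sets of $s$ and $t$ nodes. In the first case we may assume that $s\le t$. In the second, $s\le h=o(t)$ by Step~1.

We have $u_i\ge t$ on $S$, and $|d_j-\tilde d|\ge s\ge\epsilon v/n$ on $T$. Hence $\kappa w\ge\epsilon^2v(t/n)^2$. Step~3 gives $t=o(n)$, and so $v/n=o(s)$. By (F1), $d_j^\pm\ge b_j^\pm-9v/n$ for $j\in L$. A node $i\in H$ has degree at least $u_i-h$ in $X^-$. So $S$ and $T$ have the properties excluded in Step~2. It follows that $\Gamma=o(v)$, which completes the proofs of Theorems~\ref{thm:I} and~\ref{thm:lower}. \qed

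\subsection{Proof of Theorem \ref{thm:half}}\label{sec:half}

The degrees force the network to be close to a threshold network; see \cite{dhj} for the limit theory of such networks. Order the degrees increasingly and put $x_i=i/n$. Then
\[
\sum_{i,j}a_{ij}(x_i+x_j-1)=\sum_id_i(2x_i-1)=\frac{n^2}6+o(n^2)=\sum_{i,j}(x_i+x_j-1)_++o(n^2).
\]
The last sum minus the first equals $\sum_{i,j}|a_{ij}-1\{x_i+x_j>1\}|\,|x_i+x_j-1|$. Hence $a_{ij}=1\{x_i+x_j>1\}$ for all but $o(n^2)$ pairs. Viewed as step functions on $[0,1]^2$, the matrices $B_I$ and $B_r$ therefore converge in $L^2$ to
\[
K_I(x,y)=1\{x+y>1\}-x-y+\tfrac12,\qquad K_r(x,y)=K_I(x,y)-2g(x)g(y),
\]
where $g(x)=x-1/2$.

The variable $(\Y^\top B\Y-\tr B)/n$ has the law of the double Wiener integral of the corresponding step function. It converges in law to the double integral of the limiting kernel. The latter has characteristic function $\prod_\lambda(1-2\mathrm it\lambda)^{-1/2}e^{-\mathrm it\lambda}$, where $\lambda$ runs over the eigenvalues of the kernel. Both denominators tend to $1$ and $\tr B=O(n)$, so it remains to evaluate the two products.

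We have the Fourier series
\[
K_I(x,y)=\sum_{k\ge1}\frac{\sin2\pi k(x+y)}{\pi k},\qquad g(x)=-\sum_{k\ge1}\frac{\sin2\pi kx}{\pi k}.
\]
The operator $K_I$ exchanges $\sqrt2\sin2\pi kx$ and $\sqrt2\cos2\pi kx$ and multiplies them by $1/(2\pi k)$. Its nonzero eigenvalues are thus $\pm1/(2\pi k)$. The product for $K_I$ is
\[
\prod_{k\ge1}\Bigl(1+\frac{t^2}{\pi^2k^2}\Bigr)^{-1/2}=\psi(t).
\]
The kernel $K_r-K_I$ has rank one and trace $-1/6$. Moreover,
\[
1+4\mathrm it\,\langle g,(\mathbf I-2\mathrm itK_I)^{-1}g\rangle=1+2\mathrm it\sum_{k\ge1}\frac1{\pi^2k^2+t^2}=1+\mathrm i\Bigl(\coth t-\frac1t\Bigr).
\]
Apply the determinant formula for a rank-one update to the truncated Fourier series and pass to the limit. This shows that the product for $K_r$ is $\chi(t)$.

Finally, $\iint K_I^2=1/12$. Since $\langle g,K_Ig\rangle=0$ and $\int g^2=1/12$, we also have $\iint K_r^2=1/9$. The two limits have variances $1/6$ and $2/9$, which gives the stated scalings. \qed

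\section*{Conclusion}

Under assumptions \eqref{eq:Ar} and \eqref{eq:AI}, we have identified the degree sequences for which assortativity and Moran's $I$ of a Gaussian attribute are asymptotically normal on a typical network. For assortativity the answer is a single measure of dispersion of the degrees. Moran's $I$ can tolerate hubs of linear degree. In dense networks, however, it tolerates heterogeneity only within a family of two-valued degree distributions.

Several questions remain open. First, we have not treated assortativity when \eqref{eq:Ar} fails, where the variance of its numerator can degenerate. Second, for sparse sequences with degrees of order $n$, Theorem~\ref{thm:I} describes the typical network but not the worst one. Third, we do not claim that the exponent $\sqrt V$ in Theorem~\ref{thm:lower} is optimal. Finally, switches and trades have directed versions, which may lead to similar criteria for the $p_0$ model mentioned in \cite{ard}.

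\end{document}
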